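\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\bar{g}}
\newcommand{\cb}{\bar{c}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bi}[1]{\textit{\textbf{#1}}}
\newcommand{\remarks}{\noindent\textbf{Remarks.} }

\title{Linear Convergence of Coordinate Descent for Fractional Minimization with an Arbitrary Convex Denominator}
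\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Coordinate Descent (CD) for minimizing $(f+h)/g$, where $f$ is smooth and convex, $h$ is separable and convex, and $g$ is convex. Yuan (2022) gave a linear rate for two CD methods under three hypotheses: a Luo--Tseng error bound, a condition that forces $g$ to have a Lipschitz gradient, and a large proximal parameter. We remove the third hypothesis, and we remove the second for every piecewise smooth $h$, including $\ell_1$ penalties and bound constraints. The original methods suffice if $h$ is smooth or the coordinate-wise stationary points are isolated. They do not suffice in general: on a three-dimensional instance satisfying the error bound, their error is $\Omega(t^{-3})$ for every coordinate order. We repair this with an occasional breakpoint probe, which adds one scalar subproblem per iteration on average. The resulting method has an explicit linear rate for every convex denominator. We also obtain convergence of the whole sequence to a directional stationary point, at the rate given by the Kurdyka--\L ojasiewicz exponent of the objective itself, without representing $g$ as a finite maximum.
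\end{abstract}

\section{Introduction}

The denominators of fractional models in sparse recovery and component analysis are often norms. They are not differentiable, and they may have exponentially or infinitely many smooth pieces. This paper concerns the convergence rate of Coordinate Descent (CD) on such models. We consider the convex-convex Fractional Minimization Problem (FMP)
\begin{equation}\label{eq:main}
\min_{x\in\RR^n}\ F(x)\triangleq\frac{N(x)}{g(x)},\qquad N\triangleq f+h,
\end{equation}
under the following standing assumptions. \bi{(A-i)} $f$ is convex and differentiable, and there are $c_i\ge0$ with
\begin{equation}\label{eq:lip}
f(x+\eta e_i)\le f(x)+\nabla_if(x)\eta+\tfrac{c_i}{2}\eta^2\qquad\text{for all }x,\eta,i .
\end{equation}
\bi{(A-ii)} $h(x)=\sum_ih_i(x_i)$ with each $h_i$ proper, closed and convex. \bi{(A-iii)} $g:\RR^n\to\RR$ is convex, $g\ge0$ and $N\ge0$. We set $F=+\infty$ where $g=0$. \bi{(A-iv)} The initial value $F(x^0)$ is finite, the set $\Lev\triangleq\{x:N(x)\le F(x^0)g(x)\}$ is bounded, and $g>0$ on $\Lev$. Thus $\Lev=\{F\le F(x^0)\}$ is compact, and $0<\gl\le g\le\gu$ on $\Lev$ for some constants $\gl,\gu$.

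Yuan \cite{Y} introduced Fractional CD (\bi{FCD}) and Parametric CD (\bi{PCD}) for \eqref{eq:main}. Both keep the denominator exact along the chosen coordinate and use a proximal parameter $\theta>0$. The main convergence result of \cite{Y} is a linear rate towards coordinate-wise stationary points. Besides a Luo--Tseng error bound, it assumes \emph{globally $\rho$-bounded non-convexity} of $-g$:
\begin{equation}\label{eq:rho}
g(z)\le g(x)+\langle v,z-x\rangle+\tfrac\rho2\|z-x\|^2\qquad\text{for all }x,z\text{ and }v\in\partial g(x).
\end{equation}
It also needs at least $\theta+\min_ic_i\ge\rho F(x^0)$. For convex $g$, condition \eqref{eq:rho} means that $\nabla g$ exists and is Lipschitz, and the condition on $\theta$ makes the PCD subproblem convex. The result therefore misses the nonsmooth denominators and nonconvex subproblems for which the methods were designed.

\medskip\noindent\textbf{Contributions.}
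\bi{(i)} We prove an explicit linear rate under the same error bound for every convex $g$, every $\theta>0$ and every piecewise smooth $h$ (Theorem~\ref{thm:main}). The constant depends on $g$ only through $\gl$, $\gu$, $F(x^0)$ and the error bound constant. The theorem also covers arbitrary $h$ under \eqref{eq:rho}, where it replaces a product $(n+1)K$ in the iteration count of \cite{Y} by the sum $n+2K$.
\bi{(ii)} When both $g$ and $h$ are nonsmooth, the theorem uses a new step, the breakpoint probe. We show that its conclusion is false for unmodified FCD and PCD (Theorem~\ref{thm:counter}). We also give two nonsmooth classes on which the unmodified methods are linearly convergent (Theorem~\ref{thm:plain}). One contains the sparse recovery model of \cite{Y} and needs no error bound assumption.
\bi{(iii)} Without the error bound, we obtain the rates associated with the Kurdyka--\L ojasiewicz (KL) exponent of $F$ (Theorem~\ref{thm:KL}). All limits are directional stationary, since the optimality hierarchy of \cite{Y} holds without its hypothesis on $g$ (Theorem~\ref{thm:hier}).

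We do not treat concave denominators, or the case in which \eqref{eq:rho} fails and $h$ is not piecewise smooth.

\medskip\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, and $s_+=\max\{s,0\}$. We write $\cb_i=c_i+\theta$ and $\cb=\max_i\cb_i$. The convex and Fr\'echet subdifferentials are $\partial$ and $\hat\partial$.

\section{Applications}

Both models below are taken from \cite{Y}.

\noindent$\bullet$ \textbf{Application I: Sparse Recovery.} Let $\|x\|_{[k]}$ be the sum of the $k$ largest values $|x_i|$. For $y\ne0$, $\gamma>0$ and $0<\vartheta<\infty$, the problem is
\begin{equation}\label{eq:sparse}
\min_{\|x\|_\infty\le\vartheta}\ \frac{\frac12\|Gx-y\|^2+\gamma\|x\|_1}{\gamma\|x\|_{[k]}} .
\end{equation}

\noindent$\bullet$ \textbf{Application II: $\ell_s$ Norm Eigenvalue Problem.} For $Q\succ0$, $G\neq0$, $\gamma_1>0$, $\gamma_2\ge0$ and $s\in[1,\infty]$, the problem is
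\begin{equation}\label{eq:eig}
\min_x\ \frac{x^TQx+\gamma_1}{\|Gx\|_s+\gamma_2}.
\end{equation}
Both satisfy (A-i)--(A-iv) for every $x^0\in\dom F$. Neither denominator satisfies \eqref{eq:rho}.

\section{Related Work}

\bi{(i)} \emph{Exact coordinate methods.} FCD, PCD, their stationary points, their sufficient decrease property and the residual in the error bound are due to Yuan \cite{Y}. The companion paper \cite{Y2} treats difference-of-convex (DC) problems, and its linear rates also assume \eqref{eq:rho}. The use of an error bound together with separated stationary values goes back to Luo and Tseng \cite{LT}.

\bi{(ii)} \emph{Linearization methods.} Proximal subgradient and multi-proximity methods \cite{ZL,BDL,ZZL} accept nonsmooth convex denominators. For a general such denominator, their guarantees concern critical points. The block method of Zhou, Zhang and Li \cite{ZZL} converges linearly to a critical point when a lifted function involving the conjugate $g^*$ has KL exponent $1/2$. We assume an exponent only for $F$, which follows from the lifted one when $g^*$ is calm on its domain \cite[Theorem 3.3]{ZZL}.

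\bi{(iii)} \emph{Active-piece methods.} Pang, Razaviyayn and Alvarado \cite{PRA} reach directional stationary points of DC programs by examining the nearly active pieces of a finite maximum. Linear rates were obtained by Dong and Tao \cite{DT} and Tao and Li \cite{TL}. Fractional versions appear in \cite{BDL} and in Ge, Jiang and Wu \cite{GJW}. Le Thi, Huynh and Pham Dinh \cite{LHP} allow a general convex subtracted function, and prove convergence of the whole sequence for finite maxima. The linear rates and whole-sequence results in \cite{DT,TL,LHP} require a finite maximum and place hypotheses on its pieces. On the other hand, they allow a nonseparable $h$, which we do not.

\bi{(iv)} \emph{Direction search methods.} For smooth-minus-convex objectives on polyhedra, Beck and Hallak \cite{BH} showed that a finite positive spanning set certifies directional stationarity. The same mechanism underlies Theorem~\ref{thm:hier}. Greenstein and Hallak \cite{GH1} add a random exploration step to a base method and keep the better point, a template that we follow. They obtain directional stationarity of cluster points, and in \cite{GH2} finite-time bounds for approximate stationarity. Moving onto nearly active constraints is a classical device \cite{FFK,LeT}. Our probe is a partial move of this kind, made at a finite list of scales.

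We know of no earlier linear rate to directional stationary points of \eqref{eq:main} that allows an arbitrary convex denominator.

\section{Proposed Coordinate Descent Methods}\label{sec:alg}

Define the surrogate numerator
\[
\J_i(x,\eta)\triangleq f(x)+\nabla_if(x)\eta+\tfrac{\cb_i}{2}\eta^2+h(x+\eta e_i).
\]
In all minimizations below, a ratio with zero denominator is $+\infty$, and ties are broken by an arbitrary fixed rule.

\medskip\noindent$\blacktriangleright$ \bi{Ordinary step} \cite{Y}. Put $x^{[i]}=x+\eta_i(x)e_i$, where $\eta_i(x)$ globally minimizes
\[
\frac{\J_i(x,\eta)}{g(x+\eta e_i)}\quad\text{(FCD)}\qquad\text{or}\qquad \J_i(x,\eta)-F(x)g(x+\eta e_i)\quad\text{(PCD)}.
\]

\noindent$\blacktriangleright$ \bi{Breakpoint probe}. Fix finite sets $B_i\subset\dom h_i$, intended to be the breakpoints of $h_i$. Given $x$, let $b_i$ be a point of $B_i$ nearest to $x_i$, and let $k_i=|b_i-x_i|$. For $\tau\ge0$, move every coordinate towards its breakpoint by at most $\tau$:
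\[
y_i(\tau)=x_i+\operatorname{sign}(b_i-x_i)\min\{\tau,k_i\}.
\]
If $B_i=\emptyset$, set $k_i=\infty$ and $y_i(\tau)=x_i$. The scales to be tried are
\[
\mathcal T(x)=\{0\}\cup\{2^{-j}k_i:\ k_i<\infty,\ j=0,1,\dots,\lfloor\log_2(3n)\rfloor\}.
\]
Let $m(y,i,\eta)=\J_i(y,\eta)+\frac\theta2\|y-x\|^2$. Over all $y=y(\tau)$ with $\tau\in\mathcal T(x)$, all $i$ and all $\eta$, minimize
\[
\frac{m(y,i,\eta)}{g(y+\eta e_i)}\quad\text{(FCD)}\qquad\text{or}\qquad m(y,i,\eta)-F(x)g(y+\eta e_i)\quad\text{(PCD)}.
\]
The probe returns the resulting point $\Pi(x)=y+\eta e_i$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: FCD or PCD with breakpoint probes.}\\
Input: $x^0$, $\theta>0$, $p\in[0,1/n]$. For $t=0,1,\dots$, with independent random choices:\\
\bi{(S1)} Draw $i$ uniformly from $\{1,\dots,n\}$ and set $x^{t+1}=(x^t)^{[i]}$.\\
\bi{(S2)} With probability $p$, compute $\Pi(x^t)$, and replace $x^{t+1}$ by it if this lowers $F$.}}
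\end{center}

\remarks \bi{(i)} For $p=0$, Algorithm 1 is exactly randomized FCD or PCD. \bi{(ii)} The probe solves the same kind of scalar problem as the ordinary step. It uses at most $m_n\triangleq1+n(1+\lfloor\log_2(3n)\rfloor)$ base points $y$, with $n$ subproblems at each. The choice $p=1/(nm_n)$ adds, on average, at most one subproblem and $1/n$ base points per iteration. \bi{(iii)} The algorithm uses no error bound constant, KL exponent or decomposition of $g$.

\section{Theoretical Analysis}

Every statement applies to both FCD and PCD. The proofs are in the Appendix.

\subsection{Technical Preliminaries}\label{sec:prelim}

The gains of an ordinary step and of a probe are the nonnegative numbers
\[
\Delta_i(x)\triangleq\sup_\eta\{F(x)g(x+\eta e_i)-\J_i(x,\eta)\},\qquad
\Gamma(x)\triangleq\sup_{y,i,\eta}\{F(x)g(y+\eta e_i)-m(y,i,\eta)\},
\]
where $y$ runs over the base points of the probe.

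\begin{lemma}[Sufficient Decrease]\label{lem:dec}
For $x\in\Lev$, the points $x^{[i]}$ and $\Pi(x)$ exist and lie in $\Lev$, and
\[
\gu\,[F(x)-F(x^{[i]})]\ge\Delta_i(x)+\tfrac\theta2\eta_i(x)^2,\qquad
\gu\,[F(x)-F(\Pi(x))]\ge\Gamma(x)+\tfrac\theta4\|\Pi(x)-x\|^2 .
\]
\end{lemma}

\begin{definition}[Piecewise Smoothness]
The function $h$ is \emph{piecewise smooth} with finite breakpoint sets $B_i\subset\dom h_i$ if $B_i$ contains the finite endpoints of $\dom h_i$, and $h_i$ has an $\ell_i$-Lipschitz derivative on each component of $\dom h_i\setminus B_i$. We then put $L_i=\cb_i+\ell_i$ and $L=\sum_iL_i$. We let $\omega$ be the least distance between two distinct points of the same $B_i$, with $\omega=\infty$ if there is no such pair.
\end{definition}

We analyze three cases, each with its own constants $\beta\le1/n$ and $M$.

\begin{center}
\begin{tabular}{llllll}
\toprule
Case & $h$ & convex $g$ & probe & $\beta$ & $M$\\
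\midrule
(C1) & piecewise smooth & arbitrary & $p>0$ & $p$ & $\max\{13nL,\ 200n^2\gu F(x^0)/\omega^2\}$\\
(C2) & smooth (all $B_i=\emptyset$) & arbitrary & $p\ge0$ & $1/n$ & $L$\\
(C3) & arbitrary & satisfies \eqref{eq:rho} & $p\ge0$ & $1/n$ & $\cb+\rho F(x^0)$\\
\bottomrule
\end{tabular}
\end{center}

Our benchmark is the gain of an exact proximal step on the parametric function $N-F(x)g$:
\[
\Gap(x)\triangleq\sup_{z\in\RR^n}\Big\{F(x)g(z)-N(z)-\tfrac M2\|z-x\|^2\Big\}\ge0 .
\]
This is an $n$-dimensional nonconvex problem, and the algorithm never solves it. The next proposition shows that scalar subproblems gain at least as much.

\begin{proposition}[Comparison with the Proximal Step]\label{prop:key}
Let $x\in\Lev$. \bi{(i)} In case (C1), $\Gamma(x)\ge\Gap(x)$. \bi{(ii)} In cases (C2) and (C3), $\sum_i\Delta_i(x)\ge\Gap(x)$.
\end{proposition}

\remarks Any $z$ is the average of the $n$ points $y+n(z_i-y_i)e_i$. Convexity therefore bounds $g(z)$ from above by values on the coordinate lines through $y$, and this takes the place of \eqref{eq:rho}. The matching estimate for $h$ requires that no segment from $y$ to one of these points cross a breakpoint. The list $\mathcal T(x)$ is built so that, for every $z$ near $x$, some base point meets this requirement.

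\subsection{Optimality Analysis}\label{sec:opt}

\begin{definition}
A point $x\in\dom F$ is a \emph{C-point} (critical) if $F(x)\partial g(x)\cap\partial N(x)\ne\emptyset$. It is a \emph{D-point} (directional) if $F'(x;z-x)\ge0$ for all $z\in\dom F$. It is a \emph{CW-point} (coordinate-wise) if $\Delta_i(x)=0$ for all $i$. It is an \emph{S-point} (strong) if it is a CW-point and $\Gap(x)=0$. We write $\X$ for the set of CW-points.
\end{definition}

The FCW-points and PCW-points of \cite{Y} are both the CW-points, since each definition says that $\J_i(x,\eta)\ge F(x)g(x+\eta e_i)$ for all $i$ and $\eta$.

\begin{theorem}[Optimality Hierarchy]\label{thm:hier}
Under (A-i)--(A-iii) alone, and for any $M>0$,
\[
\{\text{global minimizers}\}\subseteq\{\text{S-points}\}\subseteq\X\subseteq\{\text{D-points}\}\subseteq\{\text{C-points}\}.
\]
Every $x\in\X$ satisfies $F(x)\partial g(x)\subseteq\partial N(x)$ and $0\in\hat\partial F(x)$. In cases (C2) and (C3), every CW-point in $\Lev$ is an S-point for the tabulated $M$.
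\end{theorem}

\remarks \bi{(i)} An S-point satisfies $F(x)-F(z)\le M\|z-x\|^2/(2g(z))$ on $\dom F$. In \cite{Y}, a bound of this form and the inclusion of $\X$ in the D-points are derived by assuming \eqref{eq:rho} at $x$, which forces $g$ to be differentiable there. \bi{(ii)} In case (C1), a CW-point need not be an S-point. Take $x^0=(\epsilon,\epsilon)$, $f=1+\|x-x^0\|^2$, $g=\max\{1,1+\epsilon-x_1-x_2\}$, and let $h$ be the indicator of $\RR^2_+$. Then $g=1$ on the feasible coordinate lines through $x^0$, so $x^0\in\X$. But $z=0$ gives $\Gap(x^0)\ge\epsilon-(2+M)\epsilon^2>0$ for small $\epsilon$.

\subsection{Convergence Analysis}\label{sec:conv}

\begin{proposition}[Global Convergence]\label{prop:global}
Almost surely, every cluster point of Algorithm 1 is a CW-point. In cases (C1)--(C3), almost surely every cluster point is an S-point.
\end{proposition}

The following is the error bound of \cite{Y}, restricted to $\Lev$.

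\begin{assumption}[Luo--Tseng Error Bound]\label{ass:EB}
Let $\Res(x)\triangleq\frac1n\sum_i|\eta_i(x)|$. There are $\delta,\varrho>0$ such that every $x\in\Lev$ with $\Res(x)\le\varrho$ has a point $\ddot x\in\X$ with $\|x-\ddot x\|\le\delta\Res(x)$.
\end{assumption}

Since $\Lev$ contains a global minimizer, one may take $\varrho=\infty$ after replacing $\delta$ by $\max\{\delta,\operatorname{diam}(\Lev)/\varrho\}$.

\begin{theorem}[Linear Rate]\label{thm:main}
Let $\theta>0$ be arbitrary. Suppose that one of (C1)--(C3) holds, together with Assumption~\ref{ass:EB}. Put
\[
\kappa\triangleq\frac{\gu}{\gl}\Big(\frac1\beta+\frac{M\delta^2}{\theta}\Big).
\]
\bi{(i)} Whenever $\ddot x\in\X$ and $\|x^t-\ddot x\|\le\delta\Res(x^t)$,
\[
\E\big[(F(x^{t+1})-F(\ddot x))_+\mid x^t\big]\le(1-1/\kappa)\,(F(x^t)-F(\ddot x))_+ .
\]
\bi{(ii)} If $F$ is constant on $\X$ and $\varrho=\infty$, then for all $t$,
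\[
\E[F(x^t)-\min F]\le(1-1/\kappa)^t\,(F(x^0)-\min F).
\]
\bi{(iii)} If $F$ takes finitely many values on each bounded subset of $\X$, then almost surely $x^t$ converges to an S-point $x^\infty$, and
\[
\limsup_{t\to\infty}\,(F(x^t)-F(x^\infty))^{1/t}\le1-1/\kappa,\qquad
\limsup_{t\to\infty}\|x^t-x^\infty\|^{2/t}\le1-1/\kappa .
\]
\end{theorem}

\remarks \bi{(i)} The rate theorems of \cite{Y} are phrased for an arbitrary $\ddot x\in\X$, but their proofs use $\|x^t-\ddot x\|\le\delta\Res(x^t)$ at every iterate. Some restriction is necessary, because the method can stay at a non-optimal CW-point. Parts (i) and (ii) are the counterparts of those theorems. Part (iii) allows several stationary values, and its hypothesis follows from the usual separation condition of \cite{LT}.
\bi{(ii)} Let $K=\cb\delta^2/\theta$. Apart from a ratio of denominator values, the counterpart of $\kappa$ in \cite{Y} is at least $(n+1)K$. Under the hypotheses of that paper $M\le2\cb$, and we obtain $n+2K$. For $h=0$ we obtain at most $n+nK$, for the unmodified methods and with no condition on $g$ or $\theta$.

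\medskip
The probe cannot be omitted in case (C1).

\begin{theorem}[Failure without the Probe]\label{thm:counter}
For every $\theta>0$ there is an instance of \eqref{eq:main} with $n=3$, $f$ quadratic, $h$ the indicator of a box and $g>0$, with the following properties. Assumption~\ref{ass:EB} holds with $\varrho=\infty$, and every CW-point is a global minimizer. Yet for some $c>0$, unmodified FCD and PCD satisfy
\[
F(x^t)-\min F\ge c\,(t+1)^{-3}\qquad(t\ge0)
\]
for every order of the coordinates and every way of breaking ties.
\end{theorem}

On this instance, Theorem~\ref{thm:main}(ii) gives a linear rate for every $p>0$. The instance has a segment of CW-points and a non-polyhedral denominator. The next theorem shows that the failure disappears if the CW-points are isolated, or if the denominator is polyhedral and $f,h$ are of the same type as here. We say that the method converges \emph{linearly} if the two upper limits in Theorem~\ref{thm:main}(iii) are less than one.

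\begin{theorem}[Linear Rate without the Probe]\label{thm:plain}
Let $\theta>0$ and $p\ge0$. Almost surely, Algorithm 1 converges linearly to a CW-point in each of the following situations.

\noindent\bi{(i)} $h$ is piecewise smooth, Assumption~\ref{ass:EB} holds, and the points of $\X\cap\Lev$ are isolated in $\X$.

\noindent\bi{(ii)} $f$ is quadratic, and $h$ and $g$ are polyhedral. Here no error bound is assumed, and the limit is a local minimizer.
\end{theorem}

Finally, we replace the error bound by a condition on $F$ alone. We say that $F$ has \emph{KL exponent} $\alpha\in[\frac12,1)$ at $x^*$ if, for some $\mu>0$,
\begin{equation}\label{eq:KL}
\dist(0,\hat\partial F(z))^2\ge\mu\,(F(z)-F(x^*))^{2\alpha}
\end{equation}
for all $z\in\dom F$ near $x^*$ with $F(z)>F(x^*)$. The usual definition, with the limiting subdifferential, implies this one.

\begin{theorem}[Rates under the KL Property]\label{thm:KL}
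Let $\theta>0$, and suppose that one of (C1)--(C3) holds. If $F$ has KL exponent $\alpha$ at each point of $\X\cap\Lev$, then almost surely $x^t$ converges to an S-point $x^\infty$. The convergence is linear if $\alpha=\frac12$. If $\alpha>\frac12$, then almost surely
\begin{equation}\label{eq:rates}
F(x^t)-F(x^\infty)=O\big(t^{-\frac1{2\alpha-1}}\big),\qquad\|x^t-x^\infty\|=O\big(t^{-\frac{1-\alpha}{2\alpha-1}}\big).
\end{equation}
Such an exponent exists whenever $f$, $h$ and $g$ are semialgebraic.
\end{theorem}

The constants in \eqref{eq:rates} may depend on the realization.

\section{Implementations}

For Problem \eqref{eq:sparse}, take $B_i=\{-\vartheta,0,\vartheta\}$, so that $\ell_i=0$ and $\omega=\vartheta$. The scalar PCD problems of the probe are solved by the finite search in \cite[Section 6.1]{Y}. By Theorem~\ref{thm:plain}(ii), randomized PCD converges linearly to a local minimizer almost surely, for all data and every $\theta>0$. With $p>0$ the limit is also an S-point.

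Problem \eqref{eq:eig} falls under (C2), so no probe is needed. For rational $s$, Theorem~\ref{thm:KL} gives almost sure convergence of the whole sequence to an S-point. For $s\in\{1,\infty\}$, Theorem~\ref{thm:plain}(ii) gives a linear rate. We report no numerical experiments.

\appendix
\section*{Appendix}

Appendices A, B and C contain the proofs for Sections \ref{sec:prelim}, \ref{sec:opt} and \ref{sec:conv}, respectively.

We use the following continuity facts throughout. A closed convex function of one variable is continuous relative to its domain, so $F$ is continuous relative to $\dom F$. The gradient $\nabla f$ is continuous. Substituting $\eta=s-x_i$ with $s\in\dom h_i$ writes $\Delta_i$ as a supremum of continuous functions on $\Lev$, and $\Gap$ is also such a supremum. Hence $\Delta_i$ and $\Gap$ are lower semicontinuous on $\Lev$, and $\X\cap\Lev$ is compact.

\section{Proofs for Section \ref{sec:prelim}}

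\subsection{Proof of Lemma \ref{lem:dec}}

Both steps minimize over $\eta$ and over a finite set of pairs $(y,i)$ that contains a pair with $y=x$. For the ordinary step this is the only pair. Let $G$ be the corresponding gain, $\Delta_i(x)$ or $\Gamma(x)$. Write $u=y+\eta e_i$ and $P=\frac\theta2(\eta^2+\|y-x\|^2)$. By \eqref{eq:lip},
\[
m(y,i,\eta)\ge N(u)+P .
\]
Call $(y,i,\eta)$ admissible if $m(y,i,\eta)\le F(x)g(u)$. In that case $u\in\Lev$, so $\gl\le g(u)\le\gu$. The admissible triples form a compact set, which contains a triple $(x,i,0)$. By lower semicontinuity, both minimizations attain their minimum on this set.

For PCD, the minimizer satisfies $g(u)[F(x)-F(u)]\ge G+P$. For FCD, let $\nu$ be the minimal ratio. Evaluating the ratio at the PCD minimizer gives $\nu\le F(x)-G/\gu$, while the FCD minimizer satisfies $F(u)\le\nu-P/\gu$. In both cases $\gu[F(x)-F(u)]\ge G+P$. Finally, $P=\frac\theta2\eta^2$ if $y=x$, and $P\ge\frac\theta4\|u-x\|^2$ in general. \qed

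\subsection{Proof of Proposition \ref{prop:key}}

Write $\lambda=F(x)$ and fix $z\in\dom h$ with $z\ne x$.

\medskip\noindent\textbf{(a) Case (C1).} Let $r=\|z-x\|_\infty$. We prove the stronger inequality
\begin{equation}\label{eq:inf}
\Gamma(x)\ge\lambda g(z)-N(z)-\tfrac M2r^2 .
\end{equation}
The quantity $\lambda g(z)-N(z)$ is negative off $\Lev$ and at most $\gu F(x^0)$ on $\Lev$. If $r\ge\omega/(10n)$, the right side of \eqref{eq:inf} is therefore nonpositive. So assume $r<\omega/(10n)$.

\emph{Choice of scale.} If some $k_i$ lies in $[r,3nr]$, take $\tau=2^{-j}k_i$ with $j=\lfloor\log_2(k_i/r)\rfloor$. Then $r\le\tau<2r$. Call this the first alternative. In the second alternative no $k_i$ lies in $[r,3nr]$, and we take $\tau=\max(\{0\}\cup\{k_i:k_i<r\})$. In both, $\tau\in\mathcal T(x)$. Put $y=y(\tau)$ and $d=z-y$. Then $\|d\|_\infty\le3r$, and $\|d\|_\infty\le2r$ in the second alternative.

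\emph{Claim: the open interval $I_i$ between $y_i$ and $y_i+nd_i$ contains no point of $B_i$.} We may assume $B_i\neq\emptyset$. The interval lies within distance $\tau+3nr\le5nr<\omega/2$ of $x_i$. Hence $b_i$ is the only breakpoint that it could contain. There are three possibilities.
\begin{itemize}
\item If $k_i\le\tau$, then $y_i=b_i$, so $b_i\notin I_i$.
\item If $k_i>\tau$ in the first alternative, let $\sigma=\operatorname{sign}(b_i-x_i)$. Then $\sigma(b_i-y_i)>0$, while $\sigma d_i=\sigma(z_i-x_i)-\tau\le0$. So $I_i$ extends away from $b_i$.
\item If $k_i>\tau$ in the second alternative, then $k_i>3nr$. So $|b_i-y_i|>3nr-r\ge2nr\ge n|d_i|$.
\end{itemize}
This proves the claim.

\emph{Averaging.} Suppose $d_i\neq0$. Both $y_i$ and $z_i=y_i+d_i$ lie in the closed interval $\dom h_i$, and $I_i$ contains no endpoint of it. Thus the closure of $I_i$ lies in $\dom h_i$, and $h_i'$ is $\ell_i$-Lipschitz on $I_i$. Together with convexity, this gives
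\[
h_i(y_i+nd_i)-h_i(y_i)\le n\,h_i'(y_i;d_i)+\tfrac{\ell_i}2n^2d_i^2\le n\,[h_i(z_i)-h_i(y_i)]+\tfrac{\ell_i}2n^2d_i^2 .
\]
The same bound is trivial if $d_i=0$. Since $f(y)+\langle\nabla f(y),d\rangle\le f(z)$, we obtain
\[
\frac1n\sum_im(y,i,nd_i)\le N(z)+\frac n2\sum_iL_id_i^2+\frac\theta2n\tau^2\le N(z)+\frac{13}2nLr^2 ,
\]
where the last step uses $|d_i|\le3r$, $\tau\le2r$ and $n\theta\le L$. Convexity of $g$ gives $\frac1n\sum_ig(y+nd_ie_i)\ge g(z)$. The gain $\Gamma(x)$ is at least the average of $\lambda g(y+nd_ie_i)-m(y,i,nd_i)$ over $i$, and \eqref{eq:inf} follows.

\medskip\noindent\textbf{(b) Case (C2).} Put $d=z-x$, $\pi_i=L_i/L$ and $\zeta_i=d_i/\pi_i$. Then $\sum_i\pi_ig(x+\zeta_ie_i)\ge g(z)$, and
\[
\sum_i\pi_i\J_i(x,\zeta_i)\le N(x)+\langle\nabla N(x),d\rangle+\tfrac12\sum_i\pi_iL_i\zeta_i^2\le N(z)+\tfrac L2\|d\|^2 .
\]
Hence $\sum_i\Delta_i(x)\ge\sum_i\pi_i\Delta_i(x)\ge\lambda g(z)-N(z)-\frac L2\|d\|^2$.

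\medskip\noindent\textbf{(c) Case (C3).} Put $d=z-x$ and take $v\in\partial g(x)$. Choosing $\eta=d_i$ and using $N(x)=\lambda g(x)$ gives
\begin{equation}\label{eq:one}
\Delta_i(x)\ge(\lambda v_i-\nabla_if(x))d_i+h_i(x_i)-h_i(z_i)-\tfrac{\cb_i}2d_i^2 .
\end{equation}
Summing over $i$ and using the convexity of $f$, we get
\begin{equation}\label{eq:lin}
\sum_i\Delta_i(x)\ge\lambda\,[g(x)+\langle v,z-x\rangle]-N(z)-\tfrac\cb2\|z-x\|^2 .
\end{equation}
Inequalities \eqref{eq:one} and \eqref{eq:lin} hold for every convex $g$. Under \eqref{eq:rho}, the bracket is at least $g(z)-\frac\rho2\|z-x\|^2$. Since $0\le\lambda\le F(x^0)$, the result follows. \qed

\section{Proofs for Section \ref{sec:opt}}

\subsection{Proof of Theorem \ref{thm:hier}}

Write $\lambda=F(x)$. If $x$ is a global minimizer, then $N\ge\lambda g$ everywhere. Since $\J_i(x,\eta)\ge N(x+\eta e_i)$, all $\Delta_i(x)$ and $\Gap(x)$ vanish.

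Let $x\in\X$ and $v\in\partial g(x)$. Apply \eqref{eq:lin} at $x+a(z-x)$ with $a\in(0,1]$ and $z\in\dom h$, and use the convexity of $N$. This gives
\[
0\ge a\,[\lambda\langle v,z-x\rangle-N(z)+N(x)]-\tfrac\cb2a^2\|z-x\|^2 .
\]
Dividing by $a$ and letting $a\downarrow0$ shows $\lambda v\in\partial N(x)$. A finite convex function on $\RR^n$ satisfies $g(z)=g(x)+\max_{v\in\partial g(x)}\langle v,z-x\rangle+o(\|z-x\|)$. Therefore $N(z)-\lambda g(z)\ge-o(\|z-x\|)$. Dividing by $g(z)$ gives $0\in\hat\partial F(x)$, so $x$ is a D-point.

If $x$ is a D-point, then $N'(x;d)\ge\lambda g'(x;d)\ge\lambda\langle v,d\rangle$ for all feasible directions $d$ and all $v\in\partial g(x)$. Thus $\lambda v\in\partial N(x)$, and $x$ is a C-point. The last assertion follows from Proposition~\ref{prop:key}(ii). \qed

\section{Proofs for Section \ref{sec:conv}}

\subsection{Proof of Proposition \ref{prop:global}}

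By Lemma~\ref{lem:dec}, the conditional expectation of $\gu[F(x^t)-F(x^{t+1})]$ given $x^t$ is at least $\frac1n\sum_i\Delta_i(x^t)$. In cases (C1)--(C3) it is also at least $\beta\Gap(x^t)$, by Proposition~\ref{prop:key}. The total decrease of $F$ is at most $F(x^0)$. So these nonnegative sequences have sums of finite expectation, and they tend to zero almost surely. Lower semicontinuity completes the proof. \qed

\subsection{Two auxiliary lemmas}

Let $x^+$ be the random successor of $x\in\Lev$. For $q>0$, define the truncated expected decrease
\[
w(x,q)\triangleq\E\min\{F(x)-F(x^+),\,q\}.
\]
If $q=F(x)-\lambda$, then $\E(F(x^+)-\lambda)_+=q-w(x,q)$. The truncation allows for steps that jump below the level $\lambda$.

\begin{lemma}\label{lem:w}
\bi{(i)} If $w(x,q)<q/n$, then $\gu\,w(x,q)\ge\frac1n\sum_i\Delta_i(x)+\frac\theta2\Res(x)^2$.
\bi{(ii)} In cases (C1)--(C3), if $w(x,q)<\beta q$, then $\gu\,w(x,q)\ge\beta\Gap(x)$.
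\end{lemma}

\begin{proof}
Let $D_i=(\Delta_i(x)+\frac\theta2\eta_i(x)^2)/\gu$. Lemma~\ref{lem:dec} gives $w\ge\frac1n\sum_i\min\{D_i,q\}$. If $w<q/n$, then every $D_i<q$. Now (i) follows from $\frac1n\sum_i\eta_i(x)^2\ge\Res(x)^2$. In cases (C2) and (C3), part (ii) follows from (i) and Proposition~\ref{prop:key}. In case (C1), the probe gives $w\ge p\min\{\Gap(x)/\gu,q\}$, which implies (ii).
\end{proof}

A \emph{test sequence} is any sequence $x^k\in\Lev$, not necessarily of iterates, that converges to some $x^*\in\X$ and has $q_k\triangleq F(x^k)-F(x^*)>0$. We then write $w_k=w(x^k,q_k)$. Note that $q_k\to0$. Let $\mathcal V=F(\X\cap\Lev)$.

\begin{lemma}\label{lem:rate}
Let $\alpha\in[\frac12,1)$. Suppose that $\mathcal V$ is countable and that no test sequence has $w_k=o(q_k^{2\alpha})$. Then almost surely the iterates converge, linearly if $\alpha=\frac12$ and at the rates \eqref{eq:rates} otherwise. If $\alpha=\frac12$, $\kappa\ge n$, and every test sequence has $\liminf w_k/q_k\ge1/\kappa$, then the bounds in Theorem~\ref{thm:main}(iii) hold almost surely.
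\end{lemma}

\begin{proof}
Fix $\lambda\in\mathcal V$. Let $\mu_\lambda$ be the lower limit of $w(x,q)/q^{2\alpha}$ over $x\in\Lev$ with $q=F(x)-\lambda\downarrow0$. Set $\mu_\lambda=\infty$ if there is no such sequence. Otherwise take a sequence $x^k$ realizing $\mu_\lambda$. If $w_k\ge q_k/n$ infinitely often, then $\mu_\lambda\ge1/n$. If not, Lemma~\ref{lem:w}(i) gives $\Delta_i(x^k)\to0$ for all $i$, so a convergent subsequence is a test sequence. Hence $\mu_\lambda>0$, and $\mu_\lambda\ge1/\kappa$ under the last hypothesis of the lemma.

Fix $0<\mu<\min\{\mu_\lambda,1\}$. Choose $\epsilon>0$ such that $w(x,q)\ge\mu q^{2\alpha}$ whenever $x\in\Lev$ and $0<q=F(x)-\lambda\le\epsilon$. For the iterates, put $Q_t=(F(x^t)-\lambda)_+$, which is nonincreasing. On the event $A_s=\{Q_s\le\epsilon\}$,
\begin{equation}\label{eq:rec}
\E[Q_{t+1}\mid x^0,\dots,x^t]\le Q_t-\mu Q_t^{2\alpha}\qquad(t\ge s).
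\end{equation}
By Proposition~\ref{prop:global}, $\lim_tF(x^t)\in\mathcal V$ almost surely. So it suffices to work on each of the countably many events $A_s\cap\{\lim_tF(x^t)=\lambda\}$. On such an event, Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:step}
\|x^{t+1}-x^t\|^2\le(4\gu/\theta)(Q_t-Q_{t+1}).
\end{equation}

Let $\alpha=\frac12$. Then $\E[1_{A_s}Q_t]\le\epsilon(1-\mu)^{t-s}$. For every $\nu>1-\mu$, the sum $\sum_t\nu^{-t}1_{A_s}Q_t$ has finite expectation. Hence $\limsup Q_t^{1/t}\le1-\mu$ almost surely on $A_s$. By \eqref{eq:step}, the iterates converge and $\limsup\|x^t-x^\infty\|^{2/t}\le1-\mu$. Now let $\mu$ increase to $\min\{\mu_\lambda,1\}$ along a sequence.

Let $\alpha>\frac12$. Call iteration $t$ successful if $Q_{t+1}\le Q_t-\mu Q_t^{2\alpha}$. The random choices in one iteration have finitely many outcomes. Let $\pi$ be the least positive probability among them. By \eqref{eq:rec}, on $A_s$ each iteration $t\ge s$ is successful with conditional probability at least $\pi$. By the strong law for bounded martingale differences, almost surely on $A_s$ at least $\pi t/2$ of the first $t$ iterations are successful, for all large $t$.

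If $Q_t$ reaches zero, the iterates are eventually constant by \eqref{eq:step}. Otherwise each success raises $Q_t^{1-2\alpha}$ by at least $(2\alpha-1)\mu$, by convexity of $Q\mapsto Q^{1-2\alpha}$. Thus $Q_t=O(t^{-1/(2\alpha-1)})$. By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
\sum_{t=T}^{2T-1}\|x^{t+1}-x^t\|=O(\sqrt{TQ_T})=O\big(T^{-\frac{1-\alpha}{2\alpha-1}}\big).
\]
Summing over dyadic blocks gives convergence and \eqref{eq:rates}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{(i)} Let $x=x^t$ and $q=F(x)-F(\ddot x)$. If $q\le0$, both sides vanish. Otherwise $\ddot x\in\Lev$, and we must show that $w=w(x,q)\ge q/\kappa$. This is clear if $w\ge\beta q$. If $w<\beta q\le q/n$, both parts of Lemma~\ref{lem:w} apply. Taking $z=\ddot x$ in the definition of $\Gap$, we get
\[
\gl\,q\le F(x)g(\ddot x)-N(\ddot x)\le\Gap(x)+\frac M2\delta^2\Res(x)^2\le\gu\,w\Big(\frac1\beta+\frac{M\delta^2}\theta\Big).
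\]

\textbf{(ii)} Global minimizers are CW-points, so $F=\min F$ on $\X$. Apply (i) at every iterate and take expectations.

\textbf{(iii)} The set $\mathcal V$ is finite, and $\kappa\ge n$. Suppose that a test sequence has $w_k<q_k/\kappa$ for infinitely many $k$. Along these indices $\Res(x^k)\to0$, by Lemma~\ref{lem:w}(i). Assumption~\ref{ass:EB} supplies $\ddot x^k\in\X$ with $\|x^k-\ddot x^k\|\le\delta\Res(x^k)$. Then $\ddot x^k\to x^*$ and $F(\ddot x^k)\to F(x^*)$. Only finitely many values occur, so $F(\ddot x^k)=F(x^*)$ for large $k$. The proof of (i) now gives $w_k\ge q_k/\kappa$, a contradiction. Lemma~\ref{lem:rate} and Proposition~\ref{prop:global} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

\textbf{(a) The instance.} Write $x=(u,a,b)$. Let $h$ be the indicator of $\Omega=[0,r]^3$, where $r>0$ is sufficiently small in terms of $\theta$. The constants in $O(\cdot)$ below are absolute. Define
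\begin{gather*}
P=(a-u^2)_+^2+(b-u^2)_+^2,\qquad\phi_1=u^3+P,\qquad\phi_2=8(a+b)+P,\\
\phi=\min\{\phi_1,\phi_2\},\qquad f=1+2\|x\|^2,\qquad g=f-\phi\quad\text{on }\Omega .
\end{gather*}
Each $\nabla\phi_j$ is $(2+O(r))$-Lipschitz on $\Omega$, while $\nabla^2f=4I$. Hence $g=\max_j(f-\phi_j)$ is convex on $\Omega$. It is also $\Lambda$-Lipschitz there for some $\Lambda$, and $g\ge\frac12$. We extend it to a positive convex function on $\RR^3$ by $\max\{\frac12,\min_{y\in\Omega}[g(y)+\Lambda\|x-y\|]\}$.

On $\Omega$ we have $1\le f\le2$, $1\le F\le2$ and $\phi\le\frac18$. Put $\Phi=1-1/F=\phi/f$, so that $\phi/2\le\Phi\le\phi$. The minimum of $F$ is $1$, and it is attained exactly on $Z=\{x\in\Omega:a=b=0\}$. We take $c_i=4$ and $x^0=(r,r^2,r^2)$.

\medskip\noindent\textbf{(b) The subproblem.} Either method minimizes $\J_i(x,\eta)-\nu g(x+\eta e_i)$ for some $\nu\in[1,F(x)]$. For PCD, $\nu=F(x)$, and for FCD, $\nu$ is the minimal ratio. Since \eqref{eq:lip} is an equality here, division by $\nu$ shows that the new value $s$ of coordinate $i$ minimizes
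\[
\Psi(s)=\phi(x+(s-x_i)e_i)-2\gamma s^2+\tfrac{\theta'}2(s-x_i)^2\quad\text{on }[0,r],
\]
where $\gamma=1-1/\nu\in[0,\phi(x)]$ and $\theta'=\theta/\nu\in[\theta/2,\theta]$. Call $\phi_j$ active where $\phi_j=\phi$. If $\phi_j$ is active at the new point $x'$, then $s$ also minimizes the smooth function obtained by replacing $\phi$ with $\phi_j$. Thus
\begin{equation}\label{eq:foc}
\nabla_i\phi_j(x')-4\gamma s+\theta'(s-x_i)\quad\text{is $\le0$ if $s>0$, and is $\ge0$ if $s<r$.}
\end{equation}

\medskip\noindent\textbf{(c) The error bound.} Let $x\in\Omega\setminus Z$. By symmetry, assume $a\ge b$, so $a>0$. Let $a'$ and $u'$ be any outcomes of the $a$-step and of the $u$-step at $x$. Put $\epsilon=\min\{\frac12,\frac1{4\theta}\}$. We claim that
\begin{equation}\label{eq:claim}
\max\{|a'-a|,|u'-u|\}>\epsilon a .
\end{equation}
Suppose not. Then $a/2\le a'\le3a/2$. By \eqref{eq:foc}, every piece active at $(u,a',b)$ satisfies $\nabla_a\phi_j\le4\gamma a'+a/4\le a'$. Since $\nabla_a\phi_2\ge8$, the active piece is $\phi_1$. Hence $2(a'-u^2)\le a'$, which gives $a\le2a'\le4u^2$.

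It follows that $u>0$, $|u'-u|\le2u^2$, $u'>0$ and $\phi(x)=O(u^3)$. We have $\nabla_u\phi_1(u',a,b)=3u^2+O(u^3)$. If $\phi_1$ were active at $(u',a,b)$, then \eqref{eq:foc} would bound this derivative by $O(u^4)+\theta\epsilon a\le O(u^4)+u^2$. This is impossible for small $r$. Therefore $8(a+b)<u'^3$. In particular $a=O(u^3)$ and $8b\le4(a+b)\le\frac34u^3$.

Return to the $a$-step. Use $\phi\le\phi_2$ at $s=0$ and $\phi=\phi_1$ at $s=a'$ to get
\[
\Psi(0)-\Psi(a')\le8b-u^3+\tfrac\theta2a^2+2\gamma a'^2\le-\tfrac14u^3+O((1+\theta)u^6)<0
\]
for small $r$. This contradicts the optimality of $a'$ and proves \eqref{eq:claim}.

Since $\dist(x,Z)\le\sqrt2a$, we obtain $\dist(x,Z)\le(3\sqrt2/\epsilon)\Res(x)$ on all of $\Omega$. At a CW-point the zero step is optimal in every coordinate, so \eqref{eq:claim} also shows that $\X=Z$.

\medskip\noindent\textbf{(d) An invariant set.} Let $\mathcal U$ be the set of $x\in\Omega$ with
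\[
u,a,b>0,\qquad\Phi(x)\le4\min\{a,b\},\qquad\max\{a,b\}\le u+u^2 .
\]
It contains $x^0$, and on it $\phi\le u^3+2u^2\le3u^2$. Whenever $a,b>0$ and $\Phi\le4\min\{a,b\}$, we have $\phi\le8\min\{a,b\}<\phi_2$, and hence
\begin{equation}\label{eq:act}
\phi=\phi_1\qquad\text{and}\qquad u^3\le8\min\{a,b\}.
\end{equation}
We show that every step maps $\mathcal U$ into itself. Recall that $\Phi$ never increases.

\emph{A $u$-step.} The values $a,b$ are unchanged, so \eqref{eq:act} applies at the new point. If $u'\ge u$, all the defining inequalities persist. If $u'<u$, then \eqref{eq:foc} gives
\[
0<\theta'(u-u')\le3u'^2-4u'\big[(a-u'^2)_++(b-u'^2)_+\big].
\]
So $u'>0$ and $\max\{a,b\}\le u'^2+\frac34u'$, and the new point lies in $\mathcal U$. Moreover $u-u'\le6u'^2/\theta$. In both cases $1/u'-1/u\le6/\theta$.

\emph{An $a$-step} (a $b$-step is symmetric). Since $u^3\le8b$, we have $\phi=\phi_1$ on the whole feasible coordinate line. Up to a constant,
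\[
\Psi(s)=(s-u^2)_+^2-2\gamma s^2+\tfrac{\theta'}2(s-a)^2 .
\]
This is strictly decreasing on $[0,\min\{a,u^2\}]$, so $a'\ge\min\{a,u^2\}>0$. Hence $\Phi(x')\le\Phi(x)\le\min\{4a,4b,3u^2\}\le4\min\{a',b\}$. If $a'\le a$, the upper bound on $a$ persists. If $a'>a$, then \eqref{eq:foc} gives $2(a'-u^2)_+\le4\gamma a'\le12u^2r\le2u$. In either case $x'\in\mathcal U$.

\medskip\noindent\textbf{(e) Conclusion.} The iterates stay in $\mathcal U$, and their first coordinates satisfy $1/u_t\le1/r+6t/\theta$. By \eqref{eq:act},
\[
F(x^t)-1\ge\Phi(x^t)\ge\tfrac12u_t^3\ge\tfrac12\,(1/r+6t/\theta)^{-3}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:plain}}

In both parts we check Lemma~\ref{lem:rate} with $\alpha=\frac12$. Suppose that a test sequence $x^k\to x^*$ has $w_k=o(q_k)$, and put $\lambda=F(x^*)$. By Lemma~\ref{lem:w}(i),
\begin{equation}\label{eq:small}
\sum_i\Delta_i(x^k)=o(q_k),\qquad\Res(x^k)^2=o(q_k).
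\end{equation}

\noindent\textbf{(i)} The compact set $\X\cap\Lev$ is finite, and so is $\mathcal V$. The CW-points supplied by Assumption~\ref{ass:EB} converge to $x^*$, so they eventually equal $x^*$. Thus $d^k=x^k-x^*$ satisfies $\|d^k\|^2=o(q_k)$.

Pass to a subsequence on which each $\sigma_i=\operatorname{sign}d_i^k$ is constant, and on which some $v^k\in\partial g(x^k)$ converge to $v\in\partial g(x^*)$. Put
\[
s_i=h_i'(x_i^*;\sigma_i)+\sigma_i(\nabla_if(x^*)-\lambda v_i).
\]
Piecewise smoothness makes $s_i$ finite and gives $h_i(x_i^k)-h_i(x_i^*)=h_i'(x_i^*;\sigma_i)|d_i^k|+O(|d_i^k|^2)$. Convexity and \eqref{eq:lip} give
\[
f(x^*+d)\le\frac1n\sum_if(x^*+nd_ie_i)\le f(x^*)+\langle\nabla f(x^*),d\rangle+\frac n2\sum_ic_id_i^2 .
\]
Together with $g(x^k)\ge g(x^*)+\langle v,d^k\rangle$, this yields
\[
\gl\,q_k\le N(x^k)-\lambda g(x^k)\le\sum_is_i|d_i^k|+O(\|d^k\|^2).
\]
On the other hand, \eqref{eq:one} at $x^k$, with $z=x^*$ and the subgradient $v^k$, gives $\Delta_i(x^k)\ge(s_i+o(1))|d_i^k|$. Hence $s_i|d_i^k|\le2\Delta_i(x^k)$ for large $k$. This is trivial if $s_i\le0$. Now \eqref{eq:small} gives $q_k=o(q_k)$, a contradiction.

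\medskip\noindent\textbf{(ii)} Write $g=\max_jg_j$ with finitely many affine $g_j$. Let $x\in\X$, and let $g_j$ be active at $x$. By Theorem~\ref{thm:hier}, $x$ minimizes the convex function $N-F(x)g_j$, with minimal value zero. Near $x$, $g$ is the maximum of the pieces active at $x$, so $x$ is a local minimizer of $F$. Also $F(x)=\min\{N(z)/g_j(z):g_j(z)>0\}$ depends only on $j$, so $\mathcal V$ is finite.

Pass to a subsequence on which one piece $g_j$ is active at every $x^k$, and hence at $x^*$. Let $\psi=N-\lambda g_j$. Then $\min\psi=\psi(x^*)=0$ and $\psi(x^k)=g(x^k)q_k$. We use the following known fact \cite{Li,DL}: if $\psi$ is a convex quadratic plus a proper polyhedral convex function, then near each minimizer $\dist(x,\arg\min\psi)^2\le C(\psi(x)-\min\psi)$ for some $C$.

Let $z^k$ be the projection of $x^k$ onto $\arg\min\psi$. For large $k$, we have $\|z^k-x^k\|^2\le C\gu q_k$ and $g_j(z^k)\ge\gl/2$. The concave function $F(x^k)g_j-N$ vanishes at $x^k$ and equals $q_kg_j(z^k)$ at $z^k$. Apply \eqref{eq:lin} at $x^k$ with $v=\nabla g_j$ and $z=x^k+a(z^k-x^k)$, where $a\in(0,1]$:
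\[
\sum_i\Delta_i(x^k)\ge\tfrac12\big(a\gl-a^2\cb\,C\gu\big)q_k .
\]
For a small fixed $a$, this contradicts \eqref{eq:small}. \qed

\subsection{Proof of Theorem \ref{thm:KL}}

\textbf{(a) A nearby point with a small subgradient.} For $x\in\Lev$, let $z$ minimize $F+(M/\gl)\|\cdot-x\|^2$. A minimizer exists and lies in $\Lev$, and $(2M/\gl)(x-z)\in\hat\partial F(z)$. Comparison with $x$ gives $\frac M2\|z-x\|^2\le\frac{\gl}2[F(x)-F(z)]$. Therefore
\[
\Gap(x)\ge\gl\,[F(x)-F(z)]-\tfrac M2\|z-x\|^2\ge\tfrac{\gl}2[F(x)-F(z)]\ge\tfrac M2\|z-x\|^2 .
\]
It follows that
\begin{equation}\label{eq:near}
F(x)-F(z)\le\frac{2\Gap(x)}{\gl},\qquad\|z-x\|^2\le\frac{2\Gap(x)}M,\qquad\dist(0,\hat\partial F(z))^2\le\frac{8M\Gap(x)}{\gl^2}.
\end{equation}

\noindent\textbf{(b) The set $\mathcal V$ is countable.} Suppose that some points of $\X\cap\Lev$ have a strictly decreasing infinite sequence of values. A subsequence converges to a point $x^*\in\X\cap\Lev$, whose value is smaller than all of theirs. Each of these points has $0\in\hat\partial F$ by Theorem~\ref{thm:hier}, which contradicts \eqref{eq:KL} at $x^*$. So every $\lambda\in\mathcal V$ is the left endpoint of an open interval that misses $\mathcal V$. These intervals are disjoint, and hence $\mathcal V$ is countable.

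\medskip\noindent\textbf{(c) Test sequences.} Suppose that a test sequence has $w_k=o(q_k^{2\alpha})$. Since $2\alpha\ge1$, Lemma~\ref{lem:w}(ii) gives $\Gap(x^k)=o(q_k^{2\alpha})=o(q_k)$. Let $z^k$ be the point that (a) associates with $x^k$. By \eqref{eq:near}, $z^k\to x^*$ and $F(z^k)-F(x^*)\ge q_k/2$ for large $k$. Then \eqref{eq:KL} and \eqref{eq:near} give
\[
\mu\,(q_k/2)^{2\alpha}\le8M\Gap(x^k)/\gl^2=o(q_k^{2\alpha}),
\]
a contradiction. Lemma~\ref{lem:rate} and Proposition~\ref{prop:global} now give the convergence statements.

\medskip\noindent\textbf{(d) Semialgebraic data.} By (A-iv), $N$ and $g$ have no common zero, so $F$ is lower semicontinuous. A lower semicontinuous semialgebraic function takes finitely many values on $\{x:0\in\hat\partial F(x)\}$, and it satisfies \eqref{eq:KL} with some exponent in $[\frac12,1)$ at each point of its domain \cite{BDLS}. Thus $\mathcal V$ is finite. For each $\lambda\in\mathcal V$, cover the compact set $\X\cap\Lev\cap\{F=\lambda\}$ by finitely many open neighborhoods on which \eqref{eq:KL} holds with reference value $\lambda$. The largest exponent that occurs is valid at every point of $\X\cap\Lev$. \qed

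\end{document}
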